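# Conditional Density Matching under Label-Blind Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferring accuracy and fairness by density matching requires a map between source domains that matches the feature distributions within every class and sensitive group. In FATDM (Pham et al., 2023), this map is learned by a generative adversarial network (GAN) in which neither network receives the class or the group. These variables only determine which examples share a minibatch. The expected objective of such a GAN cannot distinguish a correct map from one that swaps the labels. We ask whether training can, and find that the answer depends on the order of the updates. Consider a smooth deep discriminator and an exponential-weights generator. If the discriminator moves first, training with exact gradients converges to a correct match for every batch schedule that keeps visiting all classes and groups. If the generator moves first and batches are independent, one label-swapping competitor makes the probability of convergence zero. For neural generators we derive the objective that training follows in the two-time-scale limit, which can reward label swapping. Finally, holding the class and group fixed for several rounds repairs both orders, at a rate independent of the number of classes and groups.

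## 1 Introduction

A model that is accurate and fair in training may lose both properties in a new environment. Pham et al. (2023) address this problem with representations $Z$ for which $P^{Z|Y}$ and $P^{Z|Y,A}$ agree across source domains, where $Y$ is the label and $A$ the sensitive attribute. Their method FATDM has two stages. Stage 1 learns maps that carry the conditional feature distributions of one domain to those of another. Stage 2 makes the representation insensitive to these maps. Their Theorem 5 justifies Stage 2 on the assumption that Stage 1 has succeeded.

However, neither network in Stage 1 takes $Y$ or $A$ as input. Each round samples a pair $(y,a)$ and trains on a batch with these values. Nguyen et al. (2021) proposed this device for class labels and asserted, without proof, that it enforces conditional matching. Once we average over $(y,a)$, the loss depends only on the *pooled* distribution of generated images. A map that permutes the classes is then as good as the correct one. Details and further related works are in Appendix A.

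In this paper, we ask: **can a GAN that never sees the labels learn conditional distributions from the way its batches are formed?** The equilibria of the averaged game cannot answer this question, so we study the training dynamics. Our findings are as follows.

- If the discriminator is updated first, training converges to a conditional match, even under an adversarial batch schedule (Thm. 1).
- If the generator is updated first and batches are independent, one spurious map prevents convergence almost surely. This holds for every bounded discriminator, however it is trained (Thm. 2).
- For neural generators, we compute the weight that training puts on conditional matching (Thm. 3). It is always positive in the first order. In the second order it can be positive, zero or negative, and training can converge to the label-swapping map (Thm. 5).
- Holding $(y,a)$ fixed for $n$ rounds repairs both orders, with finite batches and without assuming that an exact match exists (Thm. 4). The optimization term of this bound is sharp (Thm. 5).

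## 2 Problem Formulation

**Notations.** Fix two source domains. A *cell* $c\in[K]$ is a value of $Y$ (for accuracy) or of $(Y,A)$ (for fairness). Let $P_c$ and $Q_c$ be the laws of the features $X\in\mathcal X$ given $c$ in the two domains. With more domains, the results apply to each separately trained pair. Norms are Euclidean or operator norms unless marked otherwise.

**Generator.** Let $\mathcal G$ be a finite class of at least two measurable maps $\mathcal X\to\mathcal X$, such as the invertible networks of a given architecture and precision. A generator is a distribution $\theta$ on $\mathcal G$. Its output on cell $c$ has law $R^\theta_c=\sum_m\theta(m)\,m_\#P_c$.

We call $\theta$ a *match* if $R_c^\theta=Q_c$ for all $c$. A map $m$ is *spurious* if $\sum_c m_\#P_c=\sum_cQ_c$ but every match gives $m$ weight zero.

**Discriminator.** The discriminator is $f_w(x)=\langle u,\phi_v(x)\rangle$, where $w=(u,v)$ consists of a last layer $u$ and hidden weights $v$. Both are trained. We assume that $\phi_v(x)$ is $C^2$ in $v$, and that it and its first two derivatives have norm at most 1. No concavity in $v$ is assumed.

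The loss is specified by a concave $C^2$ function $\psi$ with $\psi(0)=0$, $\psi'(0)=1$, $|\psi'|\le2$ and $|\psi''|\le1$. Examples are the original GAN loss $\psi(r)=2\log\frac{2}{1+e^{-r}}$ and the Wasserstein-type loss $\psi(r)=r$.

**Mismatch metric.** Define
$$\Delta_c(\theta,v)=\int\phi_v\,d(Q_c-R_c^\theta),\qquad \bar\Delta=\frac1K\sum_c\Delta_c,\qquad \mathcal M=\frac1K\sum_c\|\Delta_c\|^2 .$$
Thus $\|\bar\Delta\|^2$ is the pooled squared maximum mean discrepancy and $\mathcal M$ is the conditional one.

The features are *separating* if there is $\Gamma$ such that $\mathrm{TV}(Q_c,R_c^\theta)\le\Gamma\|\Delta_c(\theta,v)\|$ for all $c,\theta,v$. The measures $Q_c-R^\theta_c$ lie in a finite-dimensional space, so this can always be arranged by including finitely many frozen features.

**Problem setup.** In round $t$, a cell $c_t$ is chosen and $B$ fresh independent samples are drawn from each of $P_{c_t}$ and $Q_{c_t}$. Let $\hat P_t,\hat Q_t$ be their empirical laws, with $B=\infty$ denoting the exact laws. With weight decay $\lambda\in(0,1]$, the payoff is
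$$\ell_t(m,w)=\int\psi(f_w)\,d\hat Q_t+\int\psi(-f_w\circ m)\,d\hat P_t-\frac\lambda2\|u\|^2,$$
and $\ell_t(\theta,w)=\sum_m\theta(m)\ell_t(m,w)$. Training starts from uniform $\theta_0$, $u_0=0$ and any $v_0$. The updates are
$$w_{t+1}=w_t+\beta\nabla_w\ell_t(\theta_t,w_t),\qquad \theta_{t+1}(m)\propto\theta_t(m)\,e^{-\alpha\ell_t(m,\tilde w_t)}. \tag{1}$$
We compare two orders.

- **D-first:** $\tilde w_t=w_{t+1}$. The generator faces the updated discriminator.
- **G-first:** $\tilde w_t=w_t$. The generator moves, and the discriminator then trains on the images already generated. This is the same as a simultaneous update.

Throughout, $0<\alpha\le\beta\le\lambda^2/110$. We write $U=4/\lambda$ and $b=\beta\lambda$.

For a uniformly drawn cell, $\mathbb E\,\ell_t(\theta,w)$ depends on $\theta$ only through $\sum_cR_c^\theta$. Every spurious map, together with $u=0$, is therefore a saddle point of the expected payoff.

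## 3 Theoretical Results

Proofs are in Appendix C. We first show that D-first training avoids all spurious saddle points.

**Theorem 1 (Convergence: discriminator first).** *Suppose that a match exists and $B=\infty$. For every sequence of cells, D-first training satisfies*
$$\sum_{t\ge0}\|\Delta_{c_t}(\theta_t,v_t)\|^2\le\frac{8\log|\mathcal G|}{\alpha\beta}. \tag{2}$$
*If the features are separating and every cell occurs infinitely often, then $\theta_t$ converges to a match.*

The bound involves neither $K$ nor the size of the discriminator. The mechanism is that one gradient step stores a trace of the current cell in the discriminator's weights, and the generator responds to that trace in the same round. The same mechanism works locally for ordinary gradient descent.

**Corollary 1.1.** *Let the generator be a network $m_\theta$ with Euclidean parameter $\theta$, updated by $\theta_{t+1}=\theta_t-\alpha\nabla_\theta\ell_t(m_{\theta_t},w_{t+1})$ with $B=\infty$. Assume that:*

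- *$\theta\mapsto\phi_v(m_\theta(x))$ is $C^2$, with first two derivatives bounded by 1;*
- *$m_{\theta^*}$ is a match, and there is $\Gamma'$ with $\|\theta-\theta^*\|^2\le\Gamma'\mathcal M(\theta,v)$ for all $v$ and all $\theta$ near $\theta^*$;*
- *for some $q$, every $q$ consecutive rounds contain every cell.*

*Then $\theta_t\to\theta^*$ geometrically whenever $\theta_0$ is close enough to $\theta^*$.*

The nondegeneracy condition concerns $\mathcal M$ only. Hence $\theta^*$ attracts even when it lies on a continuum of generators with the correct pooled distribution.

We now change the order of the updates.

**Theorem 2 (Non-convergence: generator first).** *Let the cells be independent and uniform, let $B$ be arbitrary, and suppose that $\mathcal G$ contains a spurious map $m'$. Under G-first training:*

1. *The probability that $\theta_t$ converges to a match is zero.*
2. *If a single map $m^*\in\mathcal G$ is a match, then for all $T\ge1$ and $r>0$,*
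$$\Pr\Big(\max_{t\le T}\Big|\log\frac{\theta_t(m^*)}{\theta_t(m')}\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{32U^2\alpha^2T}\Big).$$

*Both statements remain true if $f_{w_t}$ is replaced by any function that is bounded by $U$ and determined by the rounds before $t$.*

Take independent cells, exact gradients and separating features, and suppose that a match and a spurious map both exist. Then the probability of converging to a match is one for D-first training and zero for G-first training. Statement 1 does not exclude long visits near a match, but statement 2 separates the orders in finite time. For fixed $\beta$ and $1/\alpha\ll T\ll1/\alpha^2$, the average D-first mismatch vanishes, while G-first training still gives $m^*$ and $m'$ asymptotically equal weight.

Next we describe general schedules when both players are neural networks. A schedule has *correlations* $(\rho_k)_{k\ge0}$ if, for all $k,c,c'$, the rounds with $(c_t,c_{t+k})=(c',c)$ have limiting frequency
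$$\frac{1-\rho_k}{K^2}+\frac{\rho_k}{K}\mathbf 1\{c=c'\}.$$
Here $K\ge2$, so $\rho_0=1$. Define
$$\kappa_D=b\sum_{k\ge0}(1-b)^k\rho_k,\qquad\kappa_G=b\sum_{k\ge0}(1-b)^k\rho_{k+1},\qquad H_\kappa=\frac{(1-\kappa)\|\bar\Delta\|^2+\kappa\mathcal M}{2\lambda}.$$

**Theorem 3 (The objective followed by training).** *Let $\psi(r)=r$ and $B=\infty$, and fix a schedule with correlations $(\rho_k)$. Let the generator be a network $m_\theta$ such that each $\Delta_c(\theta,v)$ has bounded first and second derivatives. Train $\theta$ by gradient descent and $v$ by gradient ascent, both with step $\alpha$, and train $u$ with step $\beta$.*

*Fix $\beta$ and $\tau_0>0$, and let $\alpha\to0$. Uniformly for $\tau\le\tau_0$, the iterate $(\theta,v)_{\lfloor\tau/\alpha\rfloor}$ converges to the solution at time $\tau$ of*
$$\dot\theta=-\nabla_\theta H_\kappa,\qquad\dot v=\nabla_vH_{\kappa_G},$$
*started at $(\theta_0,v_0)$. Here $\kappa=\kappa_D$ for D-first training and $\kappa=\kappa_G$ for G-first training. For every such schedule, $\kappa_D\ge b/(2-b)>0$.*

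Among generators with the correct pooled distribution, $H_\kappa=\kappa\mathcal M/(2\lambda)$. The sign of $\kappa$ thus decides whether conditional mismatch is penalized, ignored or rewarded.

*Table 1: The weight $\kappa$, to first order in $b$ for fixed $K$ and $n$. The signs and zeros are exact. The random schedules have the stated correlations almost surely.*

| Schedule | $\rho_k$ for $k\ge1$ | D-first | G-first |
|---|---|---|---|
| Independent cells | $0$ | $b$ | $0$ |
| Two cells in turn | $(-1)^k$ | $b/2$ | $-b/2$ |
| Reshuffled passes through the cells | $-\frac{(1-k/K)_+}{K-1}$ | $b/2$ | $-b/2$ |
| Independent cells, each held $n$ rounds | $(1-k/n)_+$ | $(n+1)b/2$ | $(n-1)b/2$ |

In particular, sampling cells without replacement makes G-first training favor the wrong correspondence.

## 4 Proposed Algorithm

The last row of Table 1 suggests a change to Stage 1 that leaves the networks and the loss untouched.

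> **Algorithm 1: Density matching with held cells**
>
> **Input:** hold length $n\le1/\beta$ and number of blocks $J$. Set $T=nJ$.
>
> 1. For each block $j=0,\dots,J-1$, draw a cell uniformly and independently.
> 2. Run $n$ rounds of (1) on that cell, with a fresh batch in each round.
>
> **Output:** $(\hat\theta,\hat v)=(\theta_{jn},v_{jn})$ for a uniformly random $j<J$.

We no longer assume that a match exists. Let $\epsilon=\min_\theta\max_c\sup_v\|\Delta_c(\theta,v)\|$.

**Theorem 4 (Upper bound: held cells).** *There are $C$ and $n_0$, depending only on $\lambda$, such that the following holds. For D-first training with any $n\ge1$, and for G-first training with $n\ge n_0$,*
$$\mathbb E\,\mathcal M(\hat\theta,\hat v)\le\frac{C}{n\beta}\Big(\underbrace{\frac{\log|\mathcal G|}{\alpha T}}_{\text{term (i)}}+\underbrace{\frac\beta B}_{\text{term (ii)}}+\underbrace{\epsilon^2}_{\text{term (iii)}}\Big). \tag{3}$$

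Term (i) is the optimization error, term (ii) is the batch noise, and term (iii) is the approximation error. At $n=1$, the schedule of FATDM, all three are multiplied by the inverse learning rate. The choice $n=\lfloor1/\beta\rfloor$ removes this factor. For finite $B$ and large $T$, taking also $\alpha=\beta\asymp\sqrt{B\log|\mathcal G|/T}$ gives, in either order,
$$\mathbb E\,\mathcal M(\hat\theta,\hat v)=O\Big(\sqrt{\frac{\log|\mathcal G|}{BT}}+\epsilon^2\Big).$$
This holds even for $B=1$, with one discriminator and any number of cells.

To connect with Stage 2, let $Z\sim\mathcal N(\mu(x),\sigma^2I)$ and $\hat f(x)=\mathbb E\,\hat h(Z)$, where $\hat h\in[0,1]$ is the probability of predicting label 1. For binary $Y$ and $A$, define
$$\epsilon^{\rm EO}_D=\sum_y\big|\mathbb E_D[\hat f\mid y,A=0]-\mathbb E_D[\hat f\mid y,A=1]\big|,$$
$$\mathcal L_{inv}=\frac1K\sum_c\mathbb E_{X\sim P_c,\,m\sim\theta}\|\mu(X)-\mu(m(X))\|^2.$$

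**Corollary 4.1 (Transfer of fairness and accuracy).** *Let the features be separating, and let the target be any mixture of the two sources. For any $(\theta,v)$, put*
$$\delta=K\Big(\Gamma\sqrt{\mathcal M(\theta,v)}+\frac{\sqrt{\mathcal L_{inv}}}{2\sigma}\Big).$$
*With cells $(y,a)$, the values of $\epsilon^{\rm EO}$ in the target and in either source differ by at most $\delta$. With cells $y$ and equal label distributions in the sources, the same holds for the misclassification rate.*

## 5 A Worked Example

Let $\mathcal X=[-1,1]$, with two classes $c=\pm1$, and let $P_c=Q_c$ be the point mass at $c$. Let $\mathcal G$ consist of the identity and one or more maps that exchange $1$ and $-1$. Take $\phi(x)=x/2$ and $\psi(r)=r$.

Let $p_t$ be the total weight of the exchanging maps, and put $z_t=\log\frac{p_t}{1-p_t}$. Then $\Delta_c=cp$ and $\mathcal M=p^2$. The updates (1) become
$$u_{t+1}=(1-b)u_t+\beta c_tp_t,\qquad z_{t+1}=z_t-\alpha c_t\tilde u_t, \tag{4}$$
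where $\tilde u_t$ is the last layer of $\tilde w_t$.

**Theorem 5 (Lower bound and label swapping).** *In this example:*

1. *D-first training with hold length $n\le1/\beta$ satisfies*
$$\sum_{j\ge0}\mathbb E\,\mathcal M(\theta_{jn})\ge\frac{e^{-U}\log|\mathcal G|}{n^2\alpha\beta}.$$
2. *G-first training with the two classes taken in turn satisfies $p_t\to1$.*

Thm. 4 bounds the sum in statement 1 by $C\log|\mathcal G|/(n^2\alpha\beta)$. So (2) and the first term of (3) are sharp in $n$, $\alpha$, $\beta$ and $|\mathcal G|$, up to factors depending on $\lambda$.

In statement 2, the domains are identical and perfectly classifiable, yet Stage 1 learns to swap the labels. Exact invariance in Stage 2 then forces $\mu(1)=\mu(-1)$, and hence chance accuracy. A cycle-consistency loss cannot detect the error, because $x\mapsto-x$ is its own inverse.

## 6 Conclusion

Single-cell batches can teach conditional matching to a label-blind GAN. The effect comes from the training dynamics, and the update order and batch schedule determine its sign. Updating the discriminator first makes it positive. Holding each cell for about $1/\beta$ rounds makes it of constant size in either order.

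Our global guarantees use exponential weights over a class of maps. Gradient-trained generators are covered locally (Cor. 1.1) and in a limit (Thm. 3). We do not analyze momentum, adaptive step sizes or gradient penalties, and we do not prove that terms (ii) and (iii) are sharp. We make no claim about the particular training runs of Pham et al.

## A Related Works

**Conditional alignment.** Nguyen et al. (2021) and Pham et al. (2023) prove invariance given correct maps. Jiang et al. (2020) align classes through sampling and analyze the divergence estimated on one batch. Shrestha and Fu (2024) exclude spurious translations by explicitly matching several conditional distributions. To our knowledge, no earlier work proves whether batching alone yields conditional matching.

**Alternating updates.** Alternation is known to improve stability and rates in a fixed game (Bailey et al., 2020; Zhang et al., 2022; Lee et al., 2024). With vanishing steps, both orders have the same mean dynamics (Hsieh et al., 2021). Those dynamics are stationary at every spurious saddle point, so they cannot distinguish Thm. 1 from Thm. 2. Mishchenko et al. (2020) show the benefit of reusing a sample within an extragradient step.

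**Comparison with existing results.** The closest precursor of our mechanism is Rosca et al. (2021). Their backward error analysis finds the squared norm of the discriminator's gradient in the generator's modified loss, with a coefficient depending on the update order and learning rates. Rosca and Deisenroth (2023) extend this approach to general games, and to batch order in single-objective training. These are expansions over one or a few steps. Thms. 1, 2 and 4 concern the whole trajectory at fixed step sizes, and determine whether training selects a conditional match among the equilibria of the averaged game.

**Techniques.** Mixed generators follow Arora et al. (2017) and Hsieh et al. (2019). The relative entropy potential is that of Freund and Schapire (1999). The gain of a player who sees the current loss is the "be the leader" effect (Kalai and Vempala, 2005). The cluster-point argument in Thm. 1 adapts Elsner et al. (1992), and Thm. 3 uses standard averaging (Kushner and Yin, 2003).

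## B Lemmas

Write $G_t=\nabla_w\ell_t(\theta_t,w_t)$, and let $G_t^u$ be its $u$-component. Let $\hat\Delta_t(\theta,v)$ be $\Delta_{c_t}(\theta,v)$ computed from $\hat P_t$ and $\hat Q_t$.

**Lemma 6.** *In either order:*

(a) *$\|u_t\|\le U$, and $\|\nabla_w^2\ell_t\|\le55/\lambda^2$ on $\{\|u\|\le U\}$.*

(b) *$\|G^u_t-\hat\Delta_t(\theta_t,v_t)\|\le3\|u_t\|$ and $\|v_{t+1}-v_t\|\le4\beta\|u_t\|$.*

(c) *Let $\Delta$ be any $\Delta_c$ or $\hat\Delta_i$. Then $\Delta$ is 2-Lipschitz in $v$, and for $s\le t$,*
$$\|\Delta(\theta_t,v_t)-\Delta(\theta_s,v_s)\|\le10\beta\sum_{r=s}^t\|u_r\|.$$

**Lemma 7.** *Fix any generator $\theta^*$, and put*
$$V_t=\frac{\mathrm{KL}(\theta^*\|\theta_t)}\alpha+\frac{\|u_t\|^2}{2\beta},\qquad N_t(w)=\langle u,\hat\Delta_t(\theta^*,v)\rangle.$$
*Then $V_0\le\log|\mathcal G|/\alpha$ and*
$$V_{t+1}-V_t\le N_t(\tilde w_t)-\frac\lambda2\|u_t\|^2+\begin{cases}-\frac\beta4\|G_t\|^2&\text{(D-first)},\\[2pt] +\frac\beta2\|G_t^u\|^2&\text{(G-first)}.\end{cases}$$

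**Lemma 8.** *For Algorithm 1 in either order, put*
$$S=\sum_{t<T}\mathbb E\|u_t\|^2,\qquad\Sigma=n\sum_{j<J}\mathbb E\,\mathcal M(\theta_{jn},v_{jn}).$$
*Then $\Sigma\le\frac{C}{n\beta}(S+1/\beta)$, where $C$ depends only on $\lambda$.*

## C Proofs

### C.1 Proofs of Theorems

**Proof of Theorem 1.** Suppose that $R^{\theta^*}_{c_t}=Q_{c_t}$. Then $N_t\equiv0$. Lemma 6(b) gives $\|G_t\|^2\ge\frac12\|\Delta_{c_t}(\theta_t,v_t)\|^2-9\|u_t\|^2$. Since $9\beta\le\lambda$, Lemma 7 yields
$$V_{t+1}-V_t\le-\frac\lambda4\|u_t\|^2-\frac\beta8\|\Delta_{c_t}(\theta_t,v_t)\|^2. \tag{5}$$
Take $\theta^*$ to be a match and sum over $t$. This proves (2) and shows that $u_t\to0$.

For convergence, choose a subsequence $\theta_{t_k}\to\theta^\circ$, and let $V^\circ$ be the potential with $\theta^*=\theta^\circ$. Then $V^\circ_{t_k}\to0$. Let $\mathcal C=\{c:R_c^{\theta^\circ}=Q_c\}$. By (5), $V^\circ$ does not increase in rounds with $c_t\in\mathcal C$.

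Suppose that $\mathcal C\ne[K]$, and let $t'_k\ge t_k$ be the first round whose cell is outside $\mathcal C$. Then $V^\circ_{t'_k}\le V^\circ_{t_k}$, so $\theta_{t'_k}\to\theta^\circ$ by Pinsker's inequality. Pass to a subsequence on which $c_{t'_k}$ is a fixed cell $c\notin\mathcal C$. By (2) and separation,
$$\mathrm{TV}(Q_c,R_c^{\theta^\circ})=\lim_k\mathrm{TV}\big(Q_c,R_c^{\theta_{t'_k}}\big)=0,$$
a contradiction. Hence $\theta^\circ$ is a match and $V_t^\circ$ is nonincreasing. It follows that $V_t^\circ\to0$ and $\theta_t\to\theta^\circ$. ∎

**Proof of Corollary 1.1.** Constants in this proof may depend on all fixed parameters. Put $e_t=\|\theta_t-\theta^*\|$, and replace the relative entropy in $V_t$ by $e_t^2/2$.

We have $\|\nabla_\theta\ell_t\|\le2\|u\|$ and $\|\nabla^2_\theta\ell_t\|\le(U+2)\|u\|$. The first bound shows that Lemma 6 still holds. Expanding $e_{t+1}^2$ and applying Taylor's theorem gives
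$$\frac{e_{t+1}^2-e_t^2}{2\alpha}\le\ell_t(m_{\theta^*},w_{t+1})-\ell_t(m_{\theta_t},w_{t+1})+2\alpha\|u_{t+1}\|^2+C\|u_{t+1}\|e_t^2 .$$
This is inequality (7) in the proof of Lemma 7, with one extra term. Hence (5) holds with $C\|u_{t+1}\|e_t^2$ added on the right. In particular $V_{t+1}\le CV_t$, so the extra terms in rounds $s,\dots,s+q-1$ sum to at most $CV_s^{3/2}$.

Every cell occurs in these rounds. For small $V_s$, nondegeneracy and Lemma 6(c) give
$$V_s\le C\big(\|u_s\|^2+\mathcal M(\theta_s,v_s)\big)\le C'\sum_{t=s}^{s+q-1}\big(\|u_t\|^2+\|\Delta_{c_t}(\theta_t,v_t)\|^2\big).$$
Thus $V_{s+q}\le(1-\gamma)V_s+CV_s^{3/2}$ for some $\gamma\in(0,1)$. If $V_0$ is small enough, $V_t$ decays geometrically. ∎

**Proof of Theorem 2.** For a match $\theta^*$, put
$$\Lambda_t=\sum_m\theta^*(m)\log\theta_t(m)-\log\theta_t(m').$$
Then $\Lambda_0=0$. The normalizing constants in (1) cancel, so
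$$\Lambda_{t+1}-\Lambda_t=\alpha\big[\ell_t(m',w_t)-\ell_t(\theta^*,w_t)\big].$$
This increment is at most $4\alpha U$ in absolute value. Since $f_{w_t}$ is determined by the earlier rounds, its conditional mean is
$$\frac\alpha K\int\psi(-f_{w_t})\,d\Big(\sum_cm'_\#P_c-\sum_cR^{\theta^*}_c\Big)=0.$$
So $\Lambda_t$ is a martingale with bounded increments. Statement 2 is the maximal Azuma–Hoeffding inequality.

Almost surely, such a martingale either has a finite limit, or has $\limsup=+\infty$ and $\liminf=-\infty$ (Durrett, 2019, Thm. 4.3.1). In particular, it tends to $+\infty$ with probability zero.

Matches have finitely many possible supports. Fix one match for each support. If $\theta_t$ converges to a match, then $\theta_t(m')\to0$, while $\theta_t$ stays bounded below on the support of the limit. The martingale for that support then tends to $+\infty$. This proves statement 1. The argument used only that the discriminator is bounded by $U$ and determined by the past. ∎

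**Proof of Theorem 3.** Write $\xi=(\theta,v)$. Constants are independent of $\alpha$ and $t$. Since $u_t$ is bounded, $\|\xi_{t+1}-\xi_t\|=O(\alpha)$. Unrolling the recursion for $u$ gives
$$u_{t+1}=\beta\sum_{k=0}^t(1-b)^k\Delta_{c_{t-k}}(\xi_{t-k})=\beta\sum_{k=0}^t(1-b)^k\Delta_{c_{t-k}}(\xi_t)+O(\alpha).$$
The same estimate holds for $u_t$, with cells $c_{t-k-1}$ and $k\le t-1$. For $\iota\in\{0,1\}$, define
$$F_t^\iota(\xi)=\beta\sum_{k=0}^{t-\iota}(1-b)^k\,D\Delta_{c_t}(\xi)^\top\Delta_{c_{t-k-\iota}}(\xi).$$
Then $\xi_{t+1}=\xi_t+\alpha F_t(\xi_t)+O(\alpha^2)$. The $v$-component of $F_t$ is that of $F^1_t$. Its $\theta$-component is that of $-F_t^0$ for D-first training and that of $-F_t^1$ for G-first training. These fields are uniformly bounded and Lipschitz.

By the pair frequencies, the Cesàro limit in $t$ of $D\Delta_{c_t}^\top\Delta_{c_{t-k}}$ at a fixed $\xi$ is
$$\tfrac12\nabla\big[(1-\rho_k)\|\bar\Delta\|^2+\rho_k\mathcal M\big].$$
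By dominated convergence in $k$, the Cesàro limits of $F^0_t$ and $F^1_t$ are $\nabla H_{\kappa_D}$ and $\nabla H_{\kappa_G}$. So $F_t$ averages to the field $F$ in the statement.

Let $\xi(\tau)$ solve the equation, and put $d_t=\|\xi_t-\xi(\alpha t)\|$. For $\alpha t\le\tau_0$,
$$d_t\le C\alpha\sum_{r<t}d_r+\Big\|\alpha\sum_{r<t}(F_r-F)(\xi(\alpha r))\Big\|+C\alpha.$$
Cut $[0,\tau_0]$ into intervals of length $\eta$, and freeze $\xi(\cdot)$ at their left endpoints. Freezing, and discarding the last incomplete interval, changes the middle term by $O(\eta)$. Each of the finitely many complete intervals contributes $o(1)$ as $\alpha\to0$, by Cesàro convergence. Since $\eta$ is arbitrary, the middle term vanishes uniformly. Grönwall's inequality gives $\max_td_t\to0$.

Finally, $\rho_k$ is the limiting autocorrelation of $\chi(c_t)$ for any $\chi:[K]\to\mathbb R$ with mean zero and variance one. By Herglotz's theorem, $\rho_k=\int\cos(k\omega)\,d\nu(\omega)$ for a probability measure $\nu$. Hence
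$$\kappa_D=b\int\mathrm{Re}\,\frac1{1-(1-b)e^{i\omega}}\,d\nu(\omega)\ge\frac b{2-b}.\qquad∎$$

**Proof of Theorem 4.** Let $\theta^*$ attain $\epsilon$, and put
$$\mathcal E=\frac{\log|\mathcal G|}{\alpha}+T\Big(\frac\beta B+\epsilon^2\Big).$$
We have $1/\beta\le\mathcal E/\log2$, and the left side of (3) equals $\Sigma/T$. By Lemma 8, it suffices to prove $S\le C\mathcal E$.

Given the past and $c_t$, each of $\hat\Delta_t(\theta^*,v_t)$ and $\hat\Delta_t(\theta_t,v_t)$ is unbiased, with total variance at most $2/B$. In particular,
$$\mathbb E N_t(w_t)\le\epsilon\,\mathbb E\|u_t\|\le\frac\lambda8\mathbb E\|u_t\|^2+\frac{2\epsilon^2}\lambda. \tag{6}$$

*D-first.* Let $\eta_t=\|\hat\Delta_t(\theta^*,v_t)\|$, so that $\mathbb E\eta_t^2\le\epsilon^2+2/B$. By Lemma 6, replacing $v_t$ by $v_{t+1}$ changes $\hat\Delta_t(\theta^*,\cdot)$ by at most $8\beta\|u_t\|$. Therefore
$$\begin{aligned}N_t(w_{t+1})-N_t(w_t)&\le\beta\|G_t\|\big(\eta_t+8\beta\|u_t\|\big)+8\beta\|u_t\|^2\\&\le\tfrac\beta4\|G_t\|^2+2\beta\eta_t^2+9\beta\|u_t\|^2.\end{aligned}$$
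Insert this and (6) into Lemma 7, and sum over $t<T$. Since $9\beta\le\lambda/8$, we obtain $\frac\lambda4S\le C\mathcal E$.

*G-first.* By Lemma 6(b),
$$\tfrac\beta2\mathbb E\|G_t^u\|^2\le\beta\,\mathbb E\|\Delta_{c_t}(\theta_t,v_t)\|^2+\frac{2\beta}B+9\beta\,\mathbb E\|u_t\|^2.$$
Lemma 7 and (6) now give
$$\frac\lambda4S\le C\mathcal E+\beta\sum_{t<T}\mathbb E\|\Delta_{c_t}(\theta_t,v_t)\|^2.$$
The cell of a block is independent of the state at its start. By Lemma 6(c) and Cauchy–Schwarz within each block, the last sum is at most $2\Sigma+200\beta^2n^2S$. Lemma 8 and $n\beta\le1$ then yield
$$\frac\lambda4S\le C\mathcal E+\frac{C'}n\Big(S+\frac1\beta\Big).$$
For $n\ge n_0=8C'/\lambda$, the term in $S$ on the right is absorbed by the left side. ∎

**Proof of Corollary 4.1.** Pinsker's inequality for Gaussians gives $|\hat f(x)-\hat f(x')|\le\|\mu(x)-\mu(x')\|/(2\sigma)$. Use this to compare $P_c$ with $R_c^\theta$, and use separation to compare $R_c^\theta$ with $Q_c$. By Cauchy–Schwarz,
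$$\sum_c|\mathbb E_{P_c}\hat f-\mathbb E_{Q_c}\hat f|\le\delta.$$
Each conditional law of the target is a convex combination of $P_c$ and $Q_c$. The unfairness is 1-Lipschitz in the $\ell_1$ norm of the vector of conditional means. So is the misclassification rate at a fixed label distribution. ∎

**Proof of Theorem 5.** *Statement 1.* Let $\Phi(z)=\log(1+e^z)$. This function is convex, $\Phi'(z_t)=p_t$, and $\Phi(z_0)=\log|\mathcal G|$. Moreover, $\Phi(z_t)=\mathrm{KL}(\theta^*\|\theta_t)$ when $\theta^*$ is the point mass at the identity. The features are separating with $\Gamma=1$. By (5) and Thm. 1, $\Phi(z_t)$ is bounded by $\log|\mathcal G|$ and tends to zero almost surely.

Consider a block with start $s$ and cell $c$. Since $|z_{t+1}-z_t|\le\alpha U$ and $n\alpha\le1$, we have $p_t\le e^Up_s$ throughout the block. By (4),
$$c\,u_{t+1}\le(1-b)^{t+1-s}c\,u_s+n\beta e^Up_s.$$
The first term has mean zero given the history before $s$. So the conditional mean of $z_{s+n}-z_s$ is at least $-n^2\alpha\beta e^Up_s$. Convexity gives
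$$\mathbb E\,\Phi(z_{s+n})\ge\mathbb E\,\Phi(z_s)-n^2\alpha\beta e^U\,\mathbb E\,p_s^2.$$
Summing over all blocks proves the claim.

*Statement 2.* Put $y_t=-c_tu_t$. Since $c_{t+1}=-c_t$, (4) becomes
$$y_{t+1}=-(1-b)y_t+\beta p_t,\qquad z_{t+1}=z_t+\alpha y_t.$$
Hence $\zeta_t=z_t+\alpha y_t/(2-b)$ satisfies
$$\zeta_{t+1}-\zeta_t=\frac{\alpha\beta p_t}{2-b}>0.$$
As $y_t$ is bounded, $z_t$ is bounded below, so $p_t$ is bounded away from zero. Thus $\zeta_t\to\infty$, and $p_t\to1$. ∎

### C.2 Proofs of Lemmas

**Proof of Lemma 6.** (a) We have $\|u_{t+1}\|\le(1-b)\|u_t\|+4\beta$, which gives $\|u_t\|\le U$. On $\{\|u\|\le U\}$, we have $\|\nabla_wf\|^2\le1+U^2$ and $\|\nabla_w^2f\|\le1+U$. Hence
$$\|\nabla^2_w\ell_t\|\le2(1+U^2)+4(1+U)+\lambda\le55/\lambda^2.$$

(b) The bound $|\psi'(\pm f_w)-1|\le\|u\|$ applies to both integrals, and weight decay adds $\lambda\|u\|$. Each integral has $v$-gradient of norm at most $2\|u\|$.

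(c) The assumptions on $\phi$ make $\Delta$ 2-Lipschitz in $v$ and 1-Lipschitz in $\theta$ for the $\ell_1$ norm. The function $m\mapsto\ell_t(m,\tilde w_t)$ takes values in an interval of length $4\|\tilde u_t\|$.

Consider the path $\theta^r\propto\theta_te^{-r\ell_t(\cdot,\tilde w_t)}$ for $0\le r\le\alpha$. Its $\ell_1$ speed is the mean absolute deviation of this function under $\theta^r$, which is at most $2\|\tilde u_t\|$. So $\|\theta_{t+1}-\theta_t\|_1\le2\alpha\|\tilde u_t\|$. Combine this with (b) and $\alpha\le\beta$. ∎

**Proof of Lemma 7.** The bound on $V_0$ holds because $\theta_0$ is uniform and $u_0=0$. By (1), the increment of $\mathrm{KL}(\theta^*\|\theta_t)$ equals
$$\alpha\ell_t(\theta^*,\tilde w_t)+\log\sum_m\theta_t(m)e^{-\alpha\ell_t(m,\tilde w_t)}.$$
Hoeffding's lemma, for an interval of length $4\|\tilde u_t\|$, gives
$$\frac{\mathrm{KL}(\theta^*\|\theta_{t+1})-\mathrm{KL}(\theta^*\|\theta_t)}\alpha\le\ell_t(\theta^*,\tilde w_t)-\ell_t(\theta_t,\tilde w_t)+2\alpha\|\tilde u_t\|^2. \tag{7}$$
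Since $\psi(r)\le r$, we have $\ell_t(\theta^*,w)\le N_t(w)-\frac\lambda2\|u\|^2$. As $2\alpha\le\lambda/2$, the right side of (7) is at most $N_t(\tilde w_t)-\ell_t(\theta_t,\tilde w_t)$.

The payoff is $\lambda$-strongly concave in $u$ and vanishes at $u=0$. Hence
$$\frac{\|u_{t+1}\|^2-\|u_t\|^2}{2\beta}=\langle u_t,G^u_t\rangle+\frac\beta2\|G_t^u\|^2\le\ell_t(\theta_t,w_t)-\frac\lambda2\|u_t\|^2+\frac\beta2\|G^u_t\|^2.$$
Adding the two estimates gives
$$V_{t+1}-V_t\le N_t(\tilde w_t)-\frac\lambda2\|u_t\|^2+\frac\beta2\|G_t^u\|^2-\big[\ell_t(\theta_t,\tilde w_t)-\ell_t(\theta_t,w_t)\big].$$
For G-first training the bracket is zero. For D-first training it is at least $\frac{3\beta}4\|G_t\|^2$, by Lemma 6(a) and $55\beta/\lambda^2\le\frac12$. ∎

**Proof of Lemma 8.** Continue the process beyond round $T$. Let $k=\lceil1/(n\beta)\rceil$ and $W=kn$, so that $1\le\beta W\le2$ and $W\ge110$. For a block start $s$, put
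$$I=\{s,\dots,s+W-1\},\qquad h_t=\frac{\min(t-s,\;s+W-1-t)}{W},\qquad \Upsilon=\sum_{t\in I}\|u_t\|.$$
The weights $h_t$ lie in $[0,1]$, vanish at both ends of $I$, and have increments at most $1/W$. Their sum is at least $W/5$.

Since $G_t^u=(u_{t+1}-u_t)/\beta$, summation by parts gives $\|\sum_Ih_tG_t^u\|\le\Upsilon/(\beta W)\le\Upsilon$. Lemma 6 gives $\|G^u_t-\hat\Delta_t(\theta_s,v_s)\|\le3\|u_t\|+10\beta\Upsilon$. Therefore
$$\Big\|\sum_{t\in I}h_t\hat\Delta_t(\theta_s,v_s)\Big\|^2\le(24\Upsilon)^2\le576\,W\sum_{t\in I}\|u_t\|^2. \tag{8}$$

Condition on the history before $s$. By Jensen's inequality over the batches, replacing each $\hat\Delta_t$ by $\Delta_{c_t}$ does not increase the expectation of the left side. Let $a_1,\dots,a_k\ge0$ be the sums of $h_t$ over the blocks in $I$. The cells of these blocks are independent and uniform. So that expectation is at least
$$\sum_ia_i^2\,\mathcal M(\theta_s,v_s)+\sum_{i\ne i'}a_ia_{i'}\|\bar\Delta(\theta_s,v_s)\|^2\ge\frac{(W/5)^2}{k}\mathcal M(\theta_s,v_s)=\frac{Wn}{25}\mathcal M(\theta_s,v_s).$$
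Together with (8), this gives $n\,\mathbb E\,\mathcal M(\theta_s,v_s)\le C\sum_{t\in I}\mathbb E\|u_t\|^2$.

Sum over the block starts $s<T$. Each round lies in at most $k\le2/(n\beta)$ windows. At most $W\le2/\beta$ of these rounds have $t\ge T$, and each has $\|u_t\|\le U$. Hence
$$\Sigma\le\frac{2C}{n\beta}\Big(S+\frac{2U^2}{\beta}\Big).\qquad∎$$
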